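# How Complex Can a Filter Be? Filtered Prediction-Powered Inference Without Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered prediction-powered inference (FPPI) uses model predictions only on a learned region, and it learns that region from the same $n$ labels that are used for inference. The existing guarantee for this reuse requires the region to be recovered faster than $n^{-1/2}$. We determine, up to logarithmic factors, how rich the search for the region may be. Suppose the region maximizes the empirical covariance between labels and filtered predictions over a class of VC dimension $v$, and let $\tau\ge0$ be the margin exponent. Then FPPI has the oracle limit law and valid confidence intervals for $v$ up to $n^{(\tau+1)/(2\tau+3)}$. Beyond this threshold, coverage can tend to zero. The threshold is polynomially larger than the range $n^{\tau/(2\tau+2)}$ given by stochastic equicontinuity. The improvement requires the conditional second moment of the centered label to be bounded below, which is automatic for binary labels with nondegenerate mean. Without that condition, we show that the smaller threshold is sharp. The positive result extends to generalized linear models.

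## 1 Introduction

Pretrained models supply predictions for unlabeled data at little cost. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) and PPI++ (Angelopoulos et al., 2023b) combine these predictions with a small labeled sample to reduce variance while retaining validity. Because a model may be useful for some covariates and misleading for others, Xu and Sun (2026) proposed filtered prediction-powered inference (FPPI). It keeps a prediction only where its sign agrees with that of the centered regression function.

This region is unknown, and FPPI estimates it without setting any labels aside. Xu and Sun justify the reuse by assuming leave-one-out stability and a mis-recovery probability of order $o_p(n^{-1/2})$. Their recovery bound can deliver this rate only if the margin exponent $\tau$ exceeds one. It therefore misses the ordinary case $\tau=1$, in which the regression function, evaluated at a random covariate, has a positive density at the population mean.

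Xu and Sun also emphasize that the region depends only on a sign. One can therefore search for it directly among trees, half-spaces or sets with smooth boundaries, without estimating a regression function. A larger search approximates the region better, but makes it depend more heavily on the labeled sample. We ask:

> *How complex can the search for a filter be before reusing the labels invalidates the inference?*

Two examples show the competing effects.

### 1.1 Motivating Examples

Reuse matters through one quantity, which we call the *reuse error*. It is the gap between the labeled-sample mean and the population mean of the wrongly filtered predictions. In both examples, the mean $\theta^\star$ is treated as known when the filter is chosen. We consider $T$ covariate values, each with probability $\delta/T$ and prediction $1$, where $n\delta/T\to\infty$. The oracle filter discards all of them.

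**Example 1 (Selection driven by noise).** Let $Y-\theta^\star\sim\mathcal N(0,1)$ at these values. Keep a value if its centered labels have a positive sum, and toss a coin if it has no labels. Given the covariates, the decisions are independent fair coins. The expected mis-recovered mass is $\delta/2$, and the worst subset has reuse error of order $\sqrt{T\delta/n}$. The selected subset, however, is independent of the covariates. Its reuse error has mean zero and variance at most $\delta/n$, regardless of $T$.

**Example 2 (Selection driven by counts).** Let $Y-\theta^\star=-1$ at these values. Group them in pairs, and suppose the filter must keep one value from each pair. Maximizing the empirical covariance keeps the value that was sampled less often. By the central limit theorem for the difference of two counts, the reuse error has mean $-(\tfrac12+o(1))\sqrt{T\delta/(\pi n)}$. This is the order attained by the worst subset.

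A general class of filters can entangle the two mechanisms. We show that its reuse error is nevertheless governed by the second one, acting on the small mass where a nearly optimal filter contradicts a strong signal.

### 1.2 Our Contributions and Related Work

We study filters that maximize the empirical covariance over a class of VC dimension $v$. Our contributions are as follows.

- **A bound below the uniform deviation.** Ignoring logarithms, put $u=(v/n)^{1/(\tau+2)}$. The mis-recovered mass is $O_p(u^\tau)$, and the uniform deviation over nearly optimal filters is $O_p(u^{\tau+1})$. We prove that the reuse error is $O_p(u^{\tau+3/2})$, apart from a fluctuation that would also arise with fresh labels.
- **A sharp threshold.** Inference is valid for $v$ up to $n^{(\tau+1)/(2\tau+3)}$, without a stability assumption. A construction with binary labels shows that this exponent cannot be increased.
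- **The role of noise.** If the labels may be nearly constant and close to their mean on part of the space, the sharp threshold drops to $n^{\tau/(2\tau+2)}$.

| Argument | Error bound | Admissible $v$ | $\tau=0$ | $\tau=1$ |
|---|---|---|---|---|
| Mis-recovery of order $o_p(n^{-1/2})$ | $u^{\tau}$ | $n^{(\tau-2)/(2\tau)}$ | none | none |
| Stochastic equicontinuity | $u^{\tau+1}$ | $n^{\tau/(2\tau+2)}$ | no power of $n$ | $n^{1/4}$ |
| This paper (sharp) | $u^{\tau+3/2}$ | $n^{(\tau+1)/(2\tau+3)}$ | $n^{1/3}$ | $n^{2/5}$ |

*Table 1: Three ways to justify reuse for a covariance-maximizing filter, ignoring logarithmic factors.*

**Related work.** Cross-fitting avoids reuse by evaluating each fitted rule on held-out labels (Zrnic and Candès, 2024). Our results identify when this precaution is needed for a filter. Without it, the standard route is stochastic equicontinuity (van der Vaart and Wellner, 2007), recently used for inference with AI predictions by Chernozhukov, Li et al. (2026). Combined with localization under a margin condition (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006), it gives the second row of Table 1. A second route is stability (Chen et al., 2022). For predictions of magnitude one, it requires that replacing one observation move the region by expected mass $o(1/n)$. Reuse has also been studied for parametrically estimated strata (Breidt and Opsomer, 2008) and for kernel ridge regression (Lee and Kim, 2026). We know of no earlier result that passes the equicontinuity threshold for general VC classes of filters.

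Our proof perturbs the selection objective and transfers its optimal value to a Gaussian model, a device used in universality theory (Montanari and Saeed, 2022). Gaussian approximations for non-centered suprema were developed by Chernozhukov et al. (2016). Rates near $n^{-1/2}$ for rectangle probabilities with singular covariance were recently obtained by Chernozhukov, Chetverikov et al. (2026) and Lopes and Masini (2026). We need a corresponding statement for expected maxima. We prove it as Lemma A2 and claim no priority for this tool.

**Notations.** We write $P$, $P_n$ and $\widetilde P_N$ for averages over the population, the labeled sample and the unlabeled sample. We put $f_{\mathcal S}=f\mathbf 1_{\mathcal S}$, and $\triangle$ denotes symmetric difference. The relation $a\lesssim b$ means $a\le Cb$ for a constant independent of $n$. Unless stated otherwise, the distribution and the class of filters may change with $n$, while the constants in our assumptions stay fixed.

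## 2 Preliminaries

We observe i.i.d. labeled data $\{(x_i,y_i)\}_{i=1}^n$ and an independent sample of $N$ unlabeled covariates with the same marginal law. The prediction model $f$ is fixed. Let $m(x)=\mathbb E(Y\mid X=x)$ and $\theta^\star=\mathbb E(Y)$. The FPPI mean estimator and the oracle region of Xu and Sun (2026) are

$$
\widehat\theta(\lambda,\mathcal S)=\bar y+\lambda(\widetilde P_N-P_n)f_{\mathcal S},
\qquad
\mathcal S_0=\{x:(m(x)-\theta^\star)f(x)>0\}.
$$

For $\mathcal S_0$, the optimal weight $\lambda^\star$ gives variance $V_0/n$, where

$$
\lambda^\star=\frac{\operatorname{Cov}(Y,f_{\mathcal S_0})}{(1+n/N)\operatorname{Var}(f_{\mathcal S_0})},
\qquad
V_0=\operatorname{Var}(Y)-\lambda^\star\operatorname{Cov}(Y,f_{\mathcal S_0}).
$$

The set $\mathcal S_0$ maximizes $\operatorname{Cov}(Y,f_{\mathcal S})$ over all measurable $\mathcal S$. Given a class $\mathcal C$ of candidate regions, we accordingly take any $\widehat{\mathcal S}\in\mathcal C$ satisfying

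$$
\widehat\Gamma(\widehat{\mathcal S})\ge\sup_{\mathcal S\in\mathcal C}\widehat\Gamma(\mathcal S)-\frac vn,
\qquad
\widehat\Gamma(\mathcal S)=P_n\{(Y-\bar y)f_{\mathcal S}\}.\tag{1}
$$

For discrete covariates, the estimator in equation (7) of Xu and Sun is an exact maximizer of $\widehat\Gamma$ over all subsets.

Let $\widehat s^2=\widetilde P_N(f_{\widehat{\mathcal S}}-\bar f)^2$, where $\bar f$ is the mean of $f_{\widehat{\mathcal S}}$ over both samples. We use their plug-in weight and the corresponding variance estimate:

$$
\widehat\lambda=\frac{\widehat\Gamma(\widehat{\mathcal S})}{(1+n/N)\widehat s^2},
\qquad
\widehat V=\big[P_n(Y-\bar y)^2-\widehat\lambda\,\widehat\Gamma(\widehat{\mathcal S})\big]_+ .
$$

The confidence interval is

$$
\widehat\theta(\widehat\lambda,\widehat{\mathcal S})\pm z_{1-\alpha/2}\sqrt{\widehat V/n}.\tag{2}
$$

## 3 Label Reuse in Filtered Prediction-Powered Inference

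The reuse error is $R_n=(P_n-P)(f_{\widehat{\mathcal S}}-f_{\mathcal S_0})$. We address two questions.

- **Q1:** How large can $R_n$ be?
- **Q2:** At what complexity of $\mathcal C$ can the interval (2) fail?

We state the assumptions for a residual $\xi$ and a prediction $g$, so that they also apply to regression. For mean estimation, $\xi=Y-\theta^\star$ and $g=f$. Define

$$
\Delta(x)=\mathbb E(\xi\mid X=x),\qquad
\mathcal S_0=\{\Delta g>0\},\qquad
\mathcal E(\mathcal S)=P\big(|\Delta g|\mathbf 1_{\mathcal S\triangle\mathcal S_0}\big).
$$

For the mean, $\mathcal E(\mathcal S)$ is the covariance lost by using $\mathcal S$ in place of $\mathcal S_0$.

**Assumption 1 (Tails).** For some $B>0$, we have $|g|\le B$ and $\mathbb E\{\exp(\xi^2/B^2)\mid X\}\le2$.

**Assumption 2 (Nondegenerate residual).** For some $\sigma_0>0$, we have $\mathbb E(\xi^2\mid X)\ge\sigma_0^2$.

**Assumption 3 (Margin).** For some $C_0>0$ and $\tau\ge0$, we have $P(|\Delta|\le t)\le C_0t^\tau$ for all $t>0$.

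**Assumption 4 (Candidate regions).** The class $\mathcal C$ is countable and has VC dimension at most $v$, where $1\le v\le\sqrt n$. It contains a set $\mathcal S_1$ with $\mathcal E(\mathcal S_1)\le C_0(v/n)^{(\tau+1)/(\tau+2)}$.

Assumption 2 holds for independent additive noise of positive variance. For labels in $\{0,1\}$, it holds with $\sigma_0=\min(\theta^\star,1-\theta^\star)$. Assumption 3 is vacuous when $\tau=0$. In Assumption 4, countability serves only to ensure measurability, and the last requirement holds whenever $\mathcal S_0\in\mathcal C$.

### 3.1 Mean Estimation

Define

$$
u_n=\Big(\frac{v\log^3n}{n}\Big)^{1/(\tau+2)},
\qquad
\delta_n=\inf_{t>0}\Big\{P(|\Delta|\le t)+\frac{u_n^{\tau+1}}t\Big\}.
$$

Then $\delta_n\le1$, and taking $t=u_n$ gives $\delta_n\lesssim u_n^\tau$. Thus $\delta_n\to0$ if $\tau>0$. The same is true for any fixed distribution with $P(\Delta=0)=0$.

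**Theorem 1.** *Under Assumptions 1, 3 and 4, every filter satisfying (1) obeys*

$$
P|f_{\widehat{\mathcal S}}-f_{\mathcal S_0}|=O_p(\delta_n),\qquad R_n=O_p(u_n^{\tau+1}).\tag{3}
$$

*If Assumption 2 also holds, then*

$$
R_n=O_p\Big(\sqrt{\delta_n/n}+u_n^{\tau+3/2}\Big).\tag{4}
$$

The bounds in (3) follow from standard localization, and the new statement is (4). Its first term would arise even if the filter were independent of the labeled sample. Its second term is the effect in Example 2. A nearly optimal filter can contradict a strong signal on mass of order at most $u_n^{\tau+1}$. Substituting this mass for $\delta$ in $\sqrt{v\delta/n}$ gives $u_n^{\tau+3/2}$, up to logarithms.

### 3.2 Asymptotic Normality

**Corollary 1.** *Suppose that Assumptions 1–4 hold, $\delta_n\to0$ and $n\lesssim N$, and that $\operatorname{Var}(f_{\mathcal S_0})$ and $V_0$ are bounded away from zero. If*

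$$
v\log^3n=o\big(n^{(\tau+1)/(2\tau+3)}\big),\tag{5}
$$

*then $\widehat\theta(\widehat\lambda,\widehat{\mathcal S})=\widehat\theta(\lambda^\star,\mathcal S_0)+o_p(n^{-1/2})$ and*

$$
\sqrt{n/\widehat V}\,\big\{\widehat\theta(\widehat\lambda,\widehat{\mathcal S})-\theta^\star\big\}\xrightarrow{d}\mathcal N(0,1).
$$

*Without Assumption 2, the same conclusions hold if $v\log^3n=o(n^{\tau/(2\tau+2)})$.*

In particular, for a fixed distribution with no mass on the boundary, a VC dimension of nearly $n^{1/3}$ is admissible without any margin rate. The region may then be recovered arbitrarily slowly. The next example expresses the gain in terms of smoothness.

**Example 3 (Smooth boundary).** Let $X$ have a bounded density on $[0,1]^p$, where $p\ge2$, and suppose

$$
m(x)-\theta^\star=c(x)\{x_p-\varphi(x_1,\dots,x_{p-1})\}.
$$

Here $\varphi$ is Hölder of order $\gamma$, and $c$ is merely measurable and bounded between two positive constants. Let $\mathcal C$ consist of the sets $\{f\cdot(x_p-\widetilde\varphi)>0\}$, where $\widetilde\varphi$ is a piecewise polynomial on a regular grid. Choose the grid to balance approximation and estimation error. Then Assumptions 3–4 and condition (5) hold whenever $\gamma>(p-1)/2$. For the same filter, the equicontinuity bound requires $\gamma>p-1$.

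### 3.3 Sharpness of the Thresholds

**Theorem 2.** *Fix $\tau\ge0$, and let $v\le\sqrt n$ and $n\lesssim N$. In each case below, there are distributions and finite classes $\mathcal C\ni\mathcal S_0$ satisfying Assumptions 1, 3 and 4, with $\operatorname{Var}(f_{\mathcal S_0})=1/2$ and $V_0\ge1/4$, such that every exact maximizer $\widehat{\mathcal S}$ of $\widehat\Gamma$ satisfies*

$$
\sqrt n\,\big\{\widehat\theta(\widehat\lambda,\widehat{\mathcal S})-\theta^\star\big\}\xrightarrow{p}\infty,
$$

*and the coverage of (2) tends to zero.*

1. *If $v/n^{(\tau+1)/(2\tau+3)}\to\infty$, this occurs with $Y,f\in\{-1,1\}$ and with Assumption 2 satisfied.*
2. *If $v/n^{\tau/(2\tau+2)}\to\infty$, this occurs with $|Y|\le1$, without Assumption 2.*

Both exponents in Corollary 1 are therefore optimal, and Assumption 2 cannot be removed from its first part. For $\tau=0$, the additional condition $\delta_n\to0$ does not raise either exponent, as one sees by applying Theorem 2 with an arbitrarily small positive margin exponent.

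### 3.4 Generalized Linear Models

Consider a fixed distribution with bounded covariates and the working loss $L_\theta(x,y)=A(x^\top\theta)-yx^\top\theta$. Assume that $A$ is three times continuously differentiable with $A''>0$, and that the minimizer $\theta^\star$ of $PL_\theta$ is interior to a compact convex set $\Theta$. Assume also that $\Sigma=P\{A''(X^\top\theta^\star)XX^\top\}$ is positive definite. The FPPI estimator $\widehat\theta(\lambda,\mathcal S)$ minimizes

$$
P_nL_\theta(X,Y)+\lambda(\widetilde P_N-P_n)\{L_\theta(X,f)\mathbf 1_{\mathcal S}\}
$$

over $\Theta$. Put $\mu(x)=A'(x^\top\theta^\star)$, $\xi=Y-\mu$ and $g=f-\mu$. Then $\mathcal S_0$ is the region in Corollary 2 of Xu and Sun. Let $\widehat\mu$ be the labeled-data maximum likelihood fit, and choose $\widehat{\mathcal S}$ by (1) with

$$
\widehat\Gamma(\mathcal S)=P_n\{(Y-\widehat\mu)(f-\widehat\mu)\mathbf 1_{\mathcal S}\}.
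$$

**Corollary 2.** *Suppose that Assumptions 1–4 and (5) hold, $P(\Delta=0)=0$, and $|g|$ is bounded away from zero. If $n/N\to r<\infty$ and $\widehat\lambda$ is any weight converging in probability to a constant $\lambda$, then*

$$
\widehat\theta(\widehat\lambda,\widehat{\mathcal S})-\theta^\star
=\Sigma^{-1}\big\{P_n(X\xi)+\lambda(\widetilde P_N-P_n)(Xg\mathbf 1_{\mathcal S_0})\big\}+o_p(n^{-1/2}).
$$

The estimator thus has the same normal limit as the one that knows $\mathcal S_0$. For logistic regression with binary labels and a binary judge, Assumptions 1–2 and the lower bound on $|g|$ hold automatically.

**Remark 1.** The thresholds are worst-case statements over classes of a given VC dimension, so particular classes may tolerate more. A factor $\log^3n$ separates our upper and lower bounds. The results use the maximizing property (1) and do not cover every filter obtained by thresholding a regression estimate.

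---

# Supplementary Materials

We use the following standard results.

- **VC bounds.** A class of VC dimension at most $v$ has at most $(k+1)^v$ traces on $k$ points. Any subclass that is $\epsilon$-separated in the distance $P(\mathcal S\triangle\mathcal S')$ has at most $e(v+1)(2e/\epsilon)^v$ members (Haussler, 1995).
- **Sudakov–Fernique inequality.** If centered Gaussian vectors $U,U'$ satisfy $\mathbb E(U_k-U_l)^2\le\mathbb E(U'_k-U'_l)^2$ for all $k,l$, then $\mathbb E\max_k(a_k+U_k)\le\mathbb E\max_k(a_k+U'_k)$ for every vector $a$ (Vitale, 2000).
- **Prékopa's theorem.** Integrating some variables out of a log-concave function leaves a log-concave function (Prékopa, 1973).
- **Information inequalities.** Probability vectors satisfy $\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\le\mathrm{KL}(p\|q)$. If $L_1,\dots,L_j$ are independent and $J$ takes at most $K$ values, then $\sum_iI(L_i;J)\le\log K$.

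Throughout, $n$ is large, and we write

$$
H=v\log^3n,\qquad u=u_n,\qquad \nu=n(P_n-P),\qquad h_{\mathcal S}=g(\mathbf 1_{\mathcal S}-\mathbf 1_{\mathcal S_0}).
$$

Thus $H=nu^{\tau+2}$, $u\to0$ and $nu^2\to\infty$. The next two lemmas are proved in Section A.4.

**Lemma A1.** *Let $\mathcal H$ be a countable class of functions of $x$, bounded by $C$, with at most $e^{CH}$ distinct restrictions to any $2n$ points. Let $\omega=\omega(X,Y)$ satisfy $\mathbb E(e^{\omega^2/C}\mid X)\le2$. Then, for $0<r\le1$,*

$$
\mathbb E\sup_{h\in\mathcal H}\big[|\nu(\omega h)|-rnP|h|\big]_+\lesssim H/r.
$$

*In particular, taking $r=\sqrt{H/n}$ gives $\mathbb E\sup_h|\nu(\omega h)|\lesssim\sqrt{nH}$.*

By the bound on traces, Lemma A1 applies to the classes formed by $h_{\mathcal S}$, $|h_{\mathcal S}|$, $\Delta h_{\mathcal S}$ and $h_{\mathcal S}-h_{\mathcal S'}$.

**Lemma A2.** *Let $V_1,\dots,V_n$ be i.i.d. centered vectors in $\mathbb R^K$ with $\|V_i\|_\infty\le B'$. Let $G$ be a centered Gaussian vector with the covariance of $V_1$. For a universal constant $C$ and every $a\in\mathbb R^K$,*

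$$
\Big|\mathbb E\max_k\Big(a_k+\sum_iV_{ik}\Big)-\mathbb E\max_k(a_k+\sqrt n\,G_k)\Big|\le CB'\log K\,\log(en).
$$

## A.1 Proof of Examples

Examples 1 and 2 were verified in the main text.

**Proof of Example 3.** The bounded density and the lower bound on $c$ give Assumption 3 with $\tau=1$. Put $\rho=(p-1)/\gamma$. Use piecewise polynomials of degree $\lfloor\gamma\rfloor$ with $d\asymp n^{\rho/(3+\rho)}$ rational coefficients in total. The candidate regions are positivity sets from a vector space of dimension at most $d+1$, so we may take $v=d+1$.

Taylor approximation gives some $\widetilde\varphi$ with $\|\widetilde\varphi-\varphi\|_\infty\lesssim d^{-1/\rho}$. Its region differs from $\mathcal S_0$ only within a strip of this width, on which $|\Delta|\lesssim d^{-1/\rho}$. Hence $\mathcal E(\mathcal S_1)\lesssim d^{-2/\rho}\asymp(v/n)^{2/3}$.

Finally, $\rho/(3+\rho)<2/5$ exactly when $\rho<2$, whereas $\rho/(3+\rho)<1/4$ exactly when $\rho<1$. ∎

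## A.2 Proof of Theorems

We first prove a general statement that covers both the mean and regression.

**Theorem A1.** *Suppose Assumptions 1, 3 and 4 hold. Let $w$ be a bounded function of $x$. Let $b$ and $\beta$ be bounded vector functions of $x$, of a fixed common dimension, with $P(\xi b)=0$. Define*

$$
\widetilde h_{\mathcal S}=h_{\mathcal S}+b^\top P(\beta h_{\mathcal S}),
\qquad
\Lambda(\mathcal S)=nP_n(\xi\widetilde h_{\mathcal S}).
$$

*If $\widehat{\mathcal S}\in\mathcal C$ satisfies $\Lambda(\widehat{\mathcal S})\ge\sup_{\mathcal C}\Lambda-O_p(H)$, then $P|h_{\widehat{\mathcal S}}|=O_p(\delta_n)$ and $\nu(wh_{\widehat{\mathcal S}})=O_p(nu^{\tau+1})$. If Assumption 2 also holds, then*

$$
\nu(wh_{\widehat{\mathcal S}})=O_p\big(\sqrt{n\delta_n}+nu^{\tau+3/2}\big).
$$

**Proof of Theorem A1.**

**Step 1: Localization.** By the definition of $\mathcal S_0$, we have $\Delta h_{\mathcal S}=-|\Delta h_{\mathcal S}|$ and $P|\Delta h_{\mathcal S}|=\mathcal E(\mathcal S)$. Therefore

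$$
\Lambda(\mathcal S)=-n\mathcal E(\mathcal S)+\nu(\xi h_{\mathcal S})+\nu(\xi b)^\top P(\beta h_{\mathcal S}).
$$

Splitting according to whether $|\Delta|\le t$ gives

$$
P|h_{\mathcal S}|\le B\,P(|\Delta|\le t)+\mathcal E(\mathcal S)/t\qquad(t>0).\tag{A.1}
$$

Apply Lemma A1 with $r=u/4$, note that $\nu(\xi b)=O_p(\sqrt n)=o_p(nu)$, and use (A.1) with $t=u$. Uniformly over $\mathcal C$,

$$
|\Lambda(\mathcal S)+n\mathcal E(\mathcal S)|
\le\tfrac12nuP|h_{\mathcal S}|+O_p(H/u)
\le\tfrac12n\mathcal E(\mathcal S)+O_p(nu^{\tau+1}).
$$

Comparing $\widehat{\mathcal S}$ with $\mathcal S_1$ yields $\mathcal E(\widehat{\mathcal S})=O_p(u^{\tau+1})$. It thus suffices to fix $M\ge C_0$ and prove the conclusions on the event that $\widehat{\mathcal S}$ belongs to

$$
\mathcal C_M=\{\mathcal S\in\mathcal C:\mathcal E(\mathcal S)\le Mu^{\tau+1}\}.
$$

Constants may now depend on $M$. By (A.1), we have $P|h_{\mathcal S}|\lesssim\delta_n\lesssim u^\tau$ on $\mathcal C_M$, and hence $P\widetilde h_{\mathcal S}^2\lesssim\delta_n$. Lemma A1 with $r=u$ gives $\mathbb E\sup_{\mathcal C_M}|\nu(wh_{\mathcal S})|\lesssim nu^{\tau+1}$. This proves the first two conclusions.

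**Step 2: Removing the component correlated with the objective.** Now impose Assumption 2. Put $s(x)=\mathbb E(\xi^2\mid X=x)$ and $\zeta=1-\Delta\xi/s$. Then

$$
\mathbb E(\zeta\xi\mid X)=0,\qquad
\mathbb E(\zeta^2\mid X)=1-\Delta^2/s\le1\le s/\sigma_0^2.\tag{A.2}
$$

With $Q(\mathcal S)=\nu(\zeta w\widetilde h_{\mathcal S})$, we have

$$
\nu(wh_{\mathcal S})=Q(\mathcal S)+\nu\Big(\frac{w\xi}s\,\Delta h_{\mathcal S}\Big)-\nu(\zeta wb)^\top P(\beta h_{\mathcal S}).
$$

Uniformly over $\mathcal C_M$, the last term is $O_p(\sqrt n\,\delta_n)$. For the middle term, apply Lemma A1 to $\{\Delta h_{\mathcal S}\}$ with $\omega=w\xi/s$ and $r=\sqrt u$. Its expected supremum is at most a constant times

$$
\sqrt u\cdot nu^{\tau+1}+H/\sqrt u=2nu^{\tau+3/2}.
$$

It remains to bound $Q(\widehat{\mathcal S})$.

**Step 3: Perturbing the objective.** Set $t=\sqrt u$ and

$$
D=\sup_{\mathcal C_M}(\Lambda+t|Q|)-\sup_{\mathcal C_M}\Lambda\ge0.
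$$

When $\widehat{\mathcal S}\in\mathcal C_M$, near-maximality gives $t|Q(\widehat{\mathcal S})|\le D+O_p(H)$. Since $H/t=nu^{\tau+3/2}$, Markov's inequality reduces the theorem to

$$
\mathbb ED\lesssim H+t\sqrt{n\delta_n}.\tag{A.3}
$$

**Step 4: Passing to a Gaussian model.** Choose a $1/n$-net $\mathcal N\subset\mathcal C_M$ for the distance $P(\mathcal S\triangle\mathcal S')$. Haussler's bound allows $\log|\mathcal N|\lesssim v\log n$. Sets at distance at most $1/n$ satisfy $P|h_{\mathcal S}-h_{\mathcal S'}|\le B/n$. By Lemma A1 with $r=1$, the expected supremum of the increments of $\Lambda$ and $Q$ over such pairs is $O(H)$. Replacing $\mathcal C_M$ by $\mathcal N$ therefore changes $\mathbb ED$ by $O(H)$.

For $e\in\{-1,0,1\}$, write

$$
\Lambda(\mathcal S)+etQ(\mathcal S)=a_{\mathcal S}+\nu(\phi_{\mathcal S,e}),
\qquad a_{\mathcal S}=-n\mathcal E(\mathcal S),
\qquad \phi_{\mathcal S,e}=(\xi+et\zeta w)\widetilde h_{\mathcal S}.
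$$

Let $W$ be the centered Gaussian process with $\mathbb E\{W(\phi)W(\phi')\}=P(\phi\phi')$. The Gaussian counterpart of $\nu(\phi)$ is $\sqrt n\{W(\phi)-(P\phi)W(1)\}$.

All the functions $\phi_{\mathcal S,e}$ are bounded by $C(1+|\xi|)$. The event $|\xi|>2B\sqrt{\log n}$ has probability at most $2n^{-4}$, so this envelope, restricted to that event, has second moment $O(n^{-2})$. Setting the functions to zero on the event thus changes both the empirical and the Gaussian expected maxima by $O(H)$. For the truncated functions, Lemma A2 has error $O(v\log^{5/2}n)=O(H)$.

Finally, dropping $(P\phi)W(1)$ costs at most

$$
\sqrt n\max_{\mathcal S,e}|P\phi_{\mathcal S,e}|
\lesssim\sqrt n\,u^{\tau+1}+t\sqrt{n\delta_n}
\lesssim H+t\sqrt{n\delta_n}.
$$

Hence it suffices to prove the bound in (A.3) for

$$
D_G=\mathbb E\max_{\mathcal S\in\mathcal N,\,e=\pm1}\{a_{\mathcal S}+\sqrt nW(\phi_{\mathcal S,e})\}
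-\mathbb E\max_{\mathcal S\in\mathcal N}\{a_{\mathcal S}+\sqrt nW(\xi\widetilde h_{\mathcal S})\}.
$$

**Step 5: Gaussian comparison.** By (A.2), the cross term vanishes in

$$
P(\phi_{\mathcal S,e}-\phi_{\mathcal S',e'})^2
=P\{\xi^2(\widetilde h_{\mathcal S}-\widetilde h_{\mathcal S'})^2\}
+t^2P\{\zeta^2w^2(e\widetilde h_{\mathcal S}-e'\widetilde h_{\mathcal S'})^2\}.
$$

Put $\gamma=(1+t^2\|w\|_\infty^2/\sigma_0^2)^{1/2}$ and $d^2=\max_{\mathcal N}P(\zeta w\widetilde h_{\mathcal S})^2\lesssim\delta_n$. If $e=e'$, then (A.2) bounds the second term by $\gamma^2-1$ times the first. If $e\ne e'$, the second term is at most $4t^2d^2$. The increments are therefore dominated by those of

$$
\gamma W(\xi\widetilde h_{\mathcal S})+e\,t\,d\,Z,
$$

where $Z$ is an independent standard normal variable. The Sudakov–Fernique inequality gives

$$
D_G\le(\gamma-1)\sqrt n\,\mathbb E\max_{\mathcal N}W(\xi\widetilde h_{\mathcal S})+td\sqrt n
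\lesssim t^2\sqrt{n\delta_nH}+t\sqrt{n\delta_n}.
$$

Since $t^2\sqrt{n\delta_nH}\lesssim u\cdot nu^{\tau+1}=H$, this proves (A.3). ∎

**Proof of Theorem 1.** Take $w=b=1$ and $\beta=-1$ in Theorem A1. Then

$$
n\{\widehat\Gamma(\mathcal S)-\widehat\Gamma(\mathcal S_0)\}
=\Lambda(\mathcal S)-(\bar y-\theta^\star)\nu(h_{\mathcal S}).
$$

By Lemma A1, the last term is $O_p(\sqrt H)$ uniformly over $\mathcal C$. Hence (1) implies the near-maximality required in Theorem A1. The conclusions follow because $R_n=\nu(h_{\widehat{\mathcal S}})/n$. ∎

**Proof of Theorem 2.** We construct a class in which a filter can profit from noise only if it also makes the forced choices of Example 2.

**Step 1: Construction.** Put $k=\lfloor v/2\rfloor$ and $\epsilon=(k/n)^{1/(\tau+2)}$. Let $\ell=1$ in case 1 and $\ell=\epsilon$ in case 2. For a constant $0<\kappa\le1/32$ chosen below, set

$$
k_1=\frac1{16\epsilon^2},\qquad k_2=\frac\kappa{\epsilon\ell}.
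$$

In both cases, $\epsilon\to0$, $k_2\to\infty$ and $n\epsilon^2\ge k\to\infty$. The growth condition on $v$ gives

$$
\frac k\epsilon\ge k\sqrt{k_2}=\sqrt{\kappa/\ell}\;n\epsilon^{\tau+3/2}\gg\sqrt n.\tag{A.4}
$$

Half of the covariate mass has $f=1$ and consists of the following atoms.

- There are $k$ *weak* atoms, each of mass $k_1/n$, on which $Y\in\{-1,1\}$ has mean $-\epsilon$.
- There are $k$ *pairs* of atoms, each atom of mass $k_2/n$, on which $Y=-\ell$.
- One atom has mass $1/4$ and $Y=1$.
- One atom has the remaining mass and $Y=-1$.

Each of the first two groups has total mass at most $\epsilon^\tau/16$, so the last atom has mass at least $1/8$. The other half of the space is a copy in which the signs of $f$ and $Y$ are reversed.

Then $\theta^\star=0$, and $\mathcal S_0$ consists of the two atoms of mass $1/4$. We have $\operatorname{Var}(f_{\mathcal S_0})=\operatorname{Cov}(Y,f_{\mathcal S_0})=1/2$ and $\operatorname{Var}(Y)\ge3/4$, so $V_0\ge1/4$. Since $|\Delta|\ge\epsilon$ and $P(|\Delta|<1)\le\epsilon^\tau$, Assumption 3 holds with $C_0=1$. Assumption 1 holds with $B=2$. In case 1, Assumption 2 holds with $\sigma_0=1$.

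Let $\mathcal C$ contain $\mathcal S_0$ and every set obtained by adding to it, within the half where $f=1$, any collection of weak atoms together with exactly one atom from each pair. This class has $4^k+1$ members, so its VC dimension is at most $2k\le v$.

**Step 2: The maximizer selects the smaller counts.** Let $n_j$ and $T_j$ be the count and label sum at weak atom $j$. Let $n_{j1},n_{j2}$ be the counts in pair $j$. Adding the weak atoms in $J$, and atom $e_j$ from each pair $j$, changes $n\widehat\Gamma$ by

$$
\sum_{j\in J}(T_j-\bar yn_j)-(\ell+\bar y)\sum_{j=1}^kn_{je_j}.\tag{A.5}
$$

By the central limit theorem, $\epsilon T_1$ converges in law to $\mathcal N(-1/16,1/16)$, and $(n_{11}-n_{12})/\sqrt{2k_2}$ converges to $\mathcal N(0,1)$. Both have bounded second moments. Hence $\epsilon\,\mathbb E(T_1)_+\to c_0$ for an absolute constant $c_0>0$, and

$$
\mathbb E\min(n_{11},n_{12})=k_2-(1+o(1))\sqrt{k_2/\pi}.
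$$

Changing one observation alters either sum in the next display by at most $2$. By the Efron–Stein inequality, both have variance $O(n)$. Using (A.4), we obtain

$$
\sum_j(T_j)_+=(c_0+o_p(1))\frac k\epsilon,
\qquad
\sum_j\min(n_{j1},n_{j2})=kk_2-(1+o_p(1))k\sqrt{k_2/\pi}.\tag{A.6}
$$

Moreover, $\bar y=O_p(n^{-1/2})=o_p(\epsilon)$, so $\bar y\sum_jn_j=o_p(k/\epsilon)$ and $\ell+\bar y=\ell(1+o_p(1))$. The maximum of (A.5) is therefore $(c_0-\kappa+o_p(1))k/\epsilon$.

Fix $\kappa<c_0$. With probability tending to one, $\widehat{\mathcal S}\ne\mathcal S_0$, and $\widehat{\mathcal S}$ contains an atom of minimal count from every pair. By (A.6), the pairs contribute $-(1+o_p(1))k\sqrt{k_2/\pi}$ to $nR_n$.

**Step 3: The weak atoms do not cancel this contribution.** Fix $M$ and put $\eta=M/\sqrt n$. On the event $|\bar y|\le\eta$, the contribution of weak atom $j$ to $nR_n$ is at most

$$
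\Xi_j=(n_j-k_1)_+\mathbf 1\{T_j\ge-\eta n_j\}-(k_1-n_j)_+\mathbf 1\{T_j>\eta n_j\},
$$

regardless of how ties are broken. Let $p_0=\Phi\big(-\epsilon\sqrt{k_1/(1-\epsilon^2)}\big)$. By the Berry–Esseen theorem, the conditional probability of either event in $\Xi_j$, given $n_j$, differs from $p_0$ by at most

$$
r_j=C\big\{\eta\sqrt{n_j}+\epsilon\,|\sqrt{n_j}-\sqrt{k_1}|+(1+n_j)^{-1/2}\big\}.
$$

The binomial count $n_j$ satisfies

$$
\mathbb E(n_j-k_1)^2\le k_1,\qquad
\mathbb E(\sqrt{n_j}-\sqrt{k_1})^2\le1,\qquad
\mathbb E(1+n_j)^{-1}\le1/k_1.
$$

The Cauchy–Schwarz inequality thus gives $\mathbb E(|n_j-k_1|r_j)\lesssim\eta k_1+1$. Since $kk_1\le n$,

$$
\sum_j\mathbb E(\Xi_j\mid n_j)
\le p_0\sum_j(n_j-k_1)+\sum_j|n_j-k_1|r_j
=O_p(\sqrt n+k).
$$

Given all counts, the $\Xi_j$ are independent, with total variance at most $\sum_j(n_j-k_1)^2=O_p(n)$. Hence $\sum_j\Xi_j\le O_p(\sqrt n+k)=o_p(k\sqrt{k_2})$. As $M$ is arbitrary, Step 2 and (A.4) imply $\sqrt nR_n\to-\infty$ in probability.

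**Step 4: Failure of the interval.** We have $\widehat\Gamma(\widehat{\mathcal S})\ge\widehat\Gamma(\mathcal S_0)=1/2+o_p(1)$, and $0<\widehat s^2\le4$ with probability tending to one. Since $n\lesssim N$, the weight $\widehat\lambda$ exceeds a positive constant with probability tending to one. The unlabeled sample is independent of $\widehat{\mathcal S}$, so

$$
\sqrt n\,\widehat\theta(\widehat\lambda,\widehat{\mathcal S})
=O_p(1)+\widehat\lambda\{O_p(1)-\sqrt nR_n\}\xrightarrow{p}\infty.
$$

Because $\widehat V\le1$, the coverage of (2) tends to zero. ∎

## A.3 Proof of Corollaries

**Proof of Corollary 1.** Write $\widehat h=h_{\widehat{\mathcal S}}$. Condition (5) is equivalent to $u^{\tau+3/2}=o(n^{-1/2})$. The alternative growth condition is equivalent to $u^{\tau+1}=o(n^{-1/2})$. In either setting, Theorem 1 gives $R_n=o_p(n^{-1/2})$ and $P|\widehat h|=o_p(1)$.

By Lemma A1, $P_n|\widehat h|$ and $P_n(\xi\widehat h)$ are $o_p(1)$. Conditioning on the labeled data gives $\widetilde P_N|\widehat h|=o_p(1)$ and $(\widetilde P_N-P)\widehat h=o_p(N^{-1/2})$. Thus $\widehat\lambda-\lambda^\star=o_p(1)$ and $\widehat V-V_0=o_p(1)$, and $\lambda^\star$ is bounded. It follows that

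$$
\widehat\theta(\widehat\lambda,\widehat{\mathcal S})-\widehat\theta(\lambda^\star,\mathcal S_0)
=(\widehat\lambda-\lambda^\star)(\widetilde P_N-P_n)f_{\mathcal S_0}
+\widehat\lambda\{(\widetilde P_N-P)\widehat h-R_n\}
=o_p(n^{-1/2}).
$$

The oracle estimator is unbiased with variance $V_0/n$. It is a sum of two independent sample means whose summands have bounded third moments. Lyapunov's theorem and Slutsky's theorem finish the proof. ∎

**Proof of Corollary 2.** A second-order expansion of the labeled score gives

$$
\widehat\theta_{\rm MLE}-\theta^\star=\Sigma^{-1}P_n(X\xi)+O_p(n^{-1}).
$$

Let $\psi_\theta=\{Y-A'(X^\top\theta)\}\{f-A'(X^\top\theta)\}$. At $\theta^\star$, it equals $\xi g$ and has gradient $\dot\psi=-A''(X^\top\theta^\star)(\xi+g)X$. Its second derivatives are bounded by $C(1+|\xi|)$ on $\Theta$. Since $\mathbf 1_{\mathcal S}-\mathbf 1_{\mathcal S_0}=h_{\mathcal S}/g$, we have, uniformly over $\mathcal C$,

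$$
n\{\widehat\Gamma(\mathcal S)-\widehat\Gamma(\mathcal S_0)\}
=nP_n(\xi h_{\mathcal S})
+n(\widehat\theta_{\rm MLE}-\theta^\star)^\top P_n(\dot\psi h_{\mathcal S}/g)+O_p(1).
$$

By Lemma A1, replacing the last $P_n$ by $P$ costs $O_p(\sqrt H)$. The right side is then $\Lambda(\mathcal S)+O_p(\sqrt H)$, with

$$
b(x)=x,\qquad \beta(x)=\Sigma^{-1}\mathbb E(\dot\psi\mid X=x)/g(x).
$$

Both functions are bounded, and $P(X\xi)=0$. Apply Theorem A1 with $w$ equal to each coordinate of $x$. This gives $P|\widehat h|=o_p(1)$ and $(P_n-P)(X\widehat h)=o_p(n^{-1/2})$. As in the preceding proof,

$$
(P_n+\widetilde P_N)(\widehat{\mathcal S}\triangle\mathcal S_0)=o_p(1),
\qquad
(\widetilde P_N-P_n)(X\widehat h)=o_p(n^{-1/2}).
$$

The first relation and the uniform law of large numbers show that the FPPI objective and its Hessian converge in probability, uniformly on $\Theta$, to $PL_\theta$ and its Hessian. The minimizer is therefore consistent. By the second relation, the negative gradient at $\theta^\star$ equals

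$$
P_n(X\xi)+\lambda(\widetilde P_N-P_n)(Xg\mathbf 1_{\mathcal S_0})+o_p(n^{-1/2}).
$$

Expanding the first-order condition proves the claim. ∎

## A.4 Proof of Lemmas

**Proof of Lemma A1.** We use offset symmetrization, as in Liang et al. (2015). Enlarge $\mathcal H$ to contain $0$ and the negatives of its members. Let primes denote an independent copy of the sample, and put

$$
p_i(h)=|h(x_i)|+|h(x_i')|,\qquad
D_i(h)=\omega_ih(x_i)-\omega_i'h(x_i')+\tfrac r2\{|h(x_i)|-|h(x_i')|\}.
$$

By Jensen's inequality, the expectation in the lemma is at most $\mathbb E\sup_h\sum_i\{D_i(h)-rp_i(h)/2\}$. Exchanging an observation with its copy reverses the sign of $D_i$ and preserves $p_i$. We may therefore multiply each $D_i$ by an independent uniform sign $\varepsilon_i$.

Given all covariates, $\varepsilon_iD_i(h)$ is centered and sub-Gaussian, with variance proxy $O(p_i(h)^2)=O(p_i(h))$. Its moment generating function at $s$ is thus at most $\exp\{C's^2p_i(h)\}$. For $s=r/(2C')$, each variable

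$$
\exp\Big[s\sum_i\{\varepsilon_iD_i(h)-rp_i(h)/2\}\Big]
$$

has conditional mean at most one. There are at most $1+2e^{CH}$ distinct such variables. The expected supremum is consequently at most $\log(1+2e^{CH})/s\lesssim H/r$. ∎

**Proof of Lemma A2.** We apply Lindeberg replacement to a smoothed maximum, as in Chatterjee (2005). Each replacement is controlled by the information that the selected index carries about one summand. This is in the spirit of Russo and Zou (2016) and Bu et al. (2020).

By scaling, assume $B'=1$. Define

$$
F(z)=\log\sum_ke^{a_k+z_k},\qquad p_k(z)=\partial_kF(z)=e^{a_k+z_k-F(z)}.
$$

Then $0\le F(z)-\max_k(a_k+z_k)\le\log K$. Each $p_k$ is log-concave because $F$ is convex.

Let $M_1,\dots,M_n$ be independent $K\times2$ matrices whose columns are independent copies of $V_1$. Independently, let $L_1,\dots,L_n$ be i.i.d. vectors in $\mathbb R^2$ with density $\varrho(z)\propto e^{-\sqrt6|z|}$. This density is log-concave, and $\mathbb E|L_i|^2=1$. We first show that, for every unit vector $w\in\mathbb R^2$,

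$$
\Big|\mathbb EF\Big(\sum_iM_iw\Big)-\mathbb EF\Big(\sum_iM_iL_i\Big)\Big|\lesssim\log K\,\log(en).\tag{A.7}
$$

**Step 1: One replacement.** Fix $j$, write $\mathcal M=(M_1,\dots,M_n)$, and define, for $y\in\mathbb R^2$,

$$
T(y)=\sum_{i<j}M_iL_i+M_jy+\sum_{i>j}M_iw,
$$

$$
\Psi(y)=\mathbb E\{F(T(y))\mid\mathcal M\},\qquad
q_k(y)=\mathbb E\{p_k(T(y))\mid\mathcal M\}.
$$

The $j$th replacement changes the expectation by $\mathbb E\Psi(L_j)-\mathbb E\Psi(w)$. The vectors $M_jL_j$ and $M_jw$ are centered, have the same covariance, and are independent of $T(0)$. Therefore the second-order Taylor polynomial of $\Psi$ at zero has the same expectation at $L_j$ as at $w$. We need only bound the remainders.

**Step 2: The third derivative.** By Prékopa's theorem, $q_k$ is log-concave. Hence $\partial_e^2q_k\le(\partial_eq_k)^2/q_k$ for each unit vector $e$. Also, $\sum_k\partial_e^2q_k=0$ and $\partial_e\Psi=\sum_k(M_je)_kq_k$, with $|(M_je)_k|\le\sqrt2$. It follows that

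$$
|\partial_e^3\Psi|
\le\sqrt2\sum_k|\partial_e^2q_k|
=2\sqrt2\sum_k(\partial_e^2q_k)_+
\le2\sqrt2\sum_kq_k|\nabla\log q_k|^2.\tag{A.8}
$$

The function $y\mapsto\log p_k(T(y))$ is $2\sqrt2$-Lipschitz, and therefore so is $\log q_k$. Suppose $|z|\le1$ and $z^\top\nabla\log q_k(y)\le0$. Concavity gives

$$
\log q_k(y+2z)-\log q_k(y+z)\le z^\top\nabla\log q_k(y).
$$

Together with the Lipschitz bound, this implies

$$
\big|\sqrt{q_k(y+2z)}-\sqrt{q_k(y+z)}\big|
\gtrsim\sqrt{q_k(y)}\,\big|z^\top\nabla\log q_k(y)\big|.
$$

Put $\bar q_k=\int q_k\varrho$ and $\eta(z)=\sum_k\big(\sqrt{q_k(z)}-\sqrt{\bar q_k}\big)^2$. Square the last inequality and integrate over the half-disc of admissible $z$. Inserting $\sqrt{\bar q_k}$, summing over $k$ and using (A.8), we obtain

$$
|\partial_e^3\Psi(y)|\lesssim\int_{|z-y|\le2}\eta(z)\,dz.
$$

**Step 3: The Taylor remainder.** At $y=\rho e$, with $\rho\ge0$, the remainder is consequently at most a constant times $\int\eta(z)\chi(y,z)\,dz$, where

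$$
\chi(y,z)=\int_0^\rho(\rho-s)^2\mathbf 1\{|se-z|\le2\}\,ds
\le4(\rho-|z|+2)_+^2\,\mathbf 1\{\operatorname{dist}(z,\mathbb R_+e)\le2\}.
$$

For $y=w$, this is bounded and vanishes when $|z|>3$, so $\chi(w,z)\lesssim\varrho(z)$.

For $y=L_j$, the direction is uniform and independent of the radius, whose density is $6\rho e^{-\sqrt6\rho}$. The last indicator has expectation $O((1+|z|)^{-1})$. The squared factor has expectation $O((1+|z|)e^{-\sqrt6|z|})$. Thus $\mathbb E\chi(L_j,z)\lesssim\varrho(z)$, and

$$
|\mathbb E\Psi(L_j)-\mathbb E\Psi(w)|\lesssim\mathbb E\int\eta\varrho.
$$

**Step 4: The information bound.** Draw an index $J$ with probabilities $p_k(T(L_j))$. Its conditional law given $(\mathcal M,L_j)$ is $q(L_j)$, and its conditional law given $\mathcal M$ is $\bar q$. The pairs $(M_i,L_i)$ with $i\le j$ enter $T(L_j)$ symmetrically. The information inequalities therefore give

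$$
\mathbb E\int\eta\varrho
\le I(L_j;J\mid\mathcal M)
=\frac1j\sum_{i\le j}I(L_i;J\mid\mathcal M)
\le\frac{\log K}j.
$$

Summing over $j$ proves (A.7).

**Step 5: Doubling.** Let $U_l$ be $2^{-l/2}$ times the sum of $2^ln$ independent copies of $V_1$. Apply (A.7) with sample size $2^ln$ and offset $2^{l/2}a$, once with $w=(1,0)$ and once with $w=(1,1)/\sqrt2$. Replacing $F$ by the maximum and rescaling gives

$$
\big|\mathbb E\max_k(a+U_l)_k-\mathbb E\max_k(a+U_{l+1})_k\big|
\lesssim2^{-l/2}\log K\,\log(e2^ln).
$$

The sum of these bounds over $l\ge0$ is $O(\log K\log(en))$. By the central limit theorem, $U_l$ converges in law to $\sqrt n\,G$. Its second moments are bounded in $l$, so the expected maxima converge as well. ∎
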